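\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{thm-restate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LO}{L_{\text{overfit}}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{A Direct Proof of the Undecidability of Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bashir et al.\ showed that no algorithm decides whether a given
classification algorithm will overfit a given dataset. We prove their
theorem by a single diagonal step that invokes no result of computability
theory. Repeating a training example leaves the empirical risk unchanged,
so the number of repetitions is free to carry the learner's own code. The
resulting learner is deterministic, always halts, and chooses between only
two classifiers.
\keywords{overfitting, undecidability, diagonalization}
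\end{abstract}

\section{\uppercase{Introduction}}
\label{sec:introduction}

A model overfits when it does better on its training data than on the
population from which those data came. It would be convenient to have a
program that reads a learning algorithm and a dataset and announces whether
this will happen. Bashir, Monta{\~n}ez, Sehra, Sandoval Segura, and
Lauw~\cite[Theorem~1]{bashir} proved that there is no such program.

Their argument is a reduction from the halting problem. A builder machine
turns each halting instance into an iterative learner. That learner installs
a randomized model which is maximally wrong on the training data, simulates
the instance, and switches to a memorizing model if the simulation ends.
Sehra et al.~\cite{sehra} adapted the construction to underfitting. For the
related problem of deciding learnability, Caro~\cite{caro} also reduces from
halting, while Sterkenburg~\cite{sterkenburg} gives a short argument from
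Rice's theorem~\cite{rice}. Rice's theorem can be applied to overfitting as
well, once all partial programs are admitted as learners, but this moves the
reduction inside the citation.

We use an older idea: consult the supposed decider and do the opposite. This
is the diagonal method behind Turing's work~\cite{turing}. It appears in
Cohen's argument against virus detectors~\cite{cohen} and in the textbook
proof of Rice's theorem from Kleene's recursion theorem~\cite{kleene}. In the
last two arguments the contrary program has to obtain its own code, which is
what the recursion theorem provides. Our observation is that a learner can be
handed its code in unary, as the sample size, without disturbing either risk.

This note contributes the following.
\begin{enumerate}
  \item A proof of the theorem of Bashir et al.\ from the definitions. It uses
  neither the halting problem nor the theorems of Rice and Kleene, and it
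  needs no universal machine and no machine that builds other machines.
  \item The consequence that every always-halting detector already fails on a
  learner that always halts and has just two hypotheses.
\end{enumerate}

After fixing notation, we give the complete proof in
Section~\ref{sec:undecidability}. Section~\ref{sec:scope}, which the proof does
not depend on, discusses capacity and fixed datasets.

\subsection{Algorithms and Datasets}

We work in the discrete setting of~\cite{bashir}. An instance $z=(x,y)$
consists of a finitely encoded feature vector and one of finitely many labels,
of which there are at least two. A dataset is a nonempty sequence
$D=(z_1,\dots,z_n)$ of instances, of size $|D|=n$. Instances may repeat, as
they do under i.i.d.\ sampling. A classification algorithm $\A$ is a program
that takes a dataset and selects a classifier $g$. We read its encoding
$\code{\A}$ as a positive integer, through any computable bijection between
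strings and positive integers.

Fix a distribution $\D$ on instances and a bounded nonnegative loss $\ell$ that
vanishes exactly on correct predictions, such as the zero-one loss. The true
and empirical risks are
\[
  R_{\D}(g)=\mathbb{E}_{z\sim\D}[\ell(g,z)],
  \qquad
  \widehat{R}_D(g)=\frac1n\sum_{i=1}^n \ell(g,z_i).
\]
(Other losses are covered in Section~\ref{sec:fixed}.) Of $\D$ we require only
that its support contain at least two instances. The proof in~\cite{bashir}
makes the same proviso, and without it the two risks coincide on every dataset
that can be sampled.

\section{\uppercase{Formal Undecidability of Overfitting}}
\label{sec:undecidability}

We recall the definition and the theorem from~\cite{bashir}.

\begin{definition}[Observational Overfitting]
A classifier $g$ \textbf{overfits} $D$ when $R_{\D}(g)>\widehat{R}_D(g)$. An
algorithm overfits $D$ when, trained on $D$, it selects such a classifier.
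\end{definition}

\begin{theorem}[Undecidability of Overfitting]
\label{thm:main}
With $S$ the set of all encodable classification algorithms, no Turing machine
decides
\[
  \LO=\{(\code{\A},D)\mid \A\in S \text{ and } \A \text{ overfits } D\}.
\]
\end{theorem}

\begin{proof}
Let $g_0$ be a constant classifier. Its loss cannot be below its mean throughout
the support of $\D$, so some $z=(x,y)$ in the support has
$R_{\D}(g_0)\le\ell(g_0,z)$. Let $g_1$ be right on $z$ and wrong on another
instance $(x',y')$ of the support: predict $y$ at $x$, and a fixed label other
than $y'$ elsewhere. Then $R_{\D}(g_1)>0=\ell(g_1,z)$. On a dataset made of
copies of $z$ the empirical risk is the loss at $z$, so $g_1$ overfits every
such dataset and $g_0$ overfits none.

Suppose that $M$ decides $\LO$. Since $M$ always halts, the rule
\[
  \A(D)=
  \begin{cases}
    g_0 & \text{if $M$ accepts } (|D|,D),\\
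    g_1 & \text{otherwise}
  \end{cases}
\]
defines an algorithm $\A\in S$. Now let $D$ consist of $\code{\A}$ copies of
$z$. Then $|D|=\code{\A}$, and hence
\[
  M \text{ accepts } (\code{\A},D)
  \iff \A(D)=g_0
  \iff \A \text{ does not overfit } D,
\]
a contradiction. \qed
\end{proof}

The definition of $\A$ is not circular. Its program consists of $M$, a counter,
and the two fixed classifiers, and the dataset is chosen only afterwards. Nor
does $\A$ compute any risks, so $\D$ need not be computable. Because $\A$ is
deterministic, selects one classifier, and stops, the proof is valid whatever
meaning is given to overfitting for randomized or non-terminating algorithms.
In particular, it covers both readings in~\cite{bashir}, overfitting at the end
of training and overfitting in the limit.

For a concrete picture, take the zero-one loss, binary labels that are fair coin
flips, and an instance $z$ with label $1$. The constants $g_0\equiv0$ and
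$g_1\equiv1$ then serve as the two classifiers. Both have true risk $1/2$, and
on copies of $z$ their empirical risks are $1$ and $0$.

\section{\uppercase{Scope of the Argument}}
\label{sec:scope}

\subsection{Capacity and Termination}

The construction of $\A$ used only that $M$ halts on every input. We have
therefore also proved the following.

\begin{corollary}[Two Hypotheses Suffice]
\label{cor:two}
There are classifiers $g_0,g_1$ such that every always-halting machine disagrees
with $\LO$ on some pair $(\code{\A},D)$ in which $D$ has positive probability
under $\D^{|D|}$, and $\A$ is deterministic, halts on every dataset, and selects
only from $\{g_0,g_1\}$.
\end{corollary}

Bashir et al.\ describe their proof as relying on a model family of infinite VC
dimension, and the non-overfitting learners in their reduction never finish
training. Neither feature is needed. The class $\{g_0,g_1\}$ has VC dimension at
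most one, and a choice from it carries at most one bit about the data.

This does not conflict with uniform convergence, which allows exceptional
samples of small probability. It also matters that the detector halts on every
input, as a decider must. A detector allowed to diverge on non-terminating
learners could train $\A$ and inspect the result.

\subsection{Fixed Datasets and General Losses}
\label{sec:fixed}

In Theorem~\ref{thm:main} the dataset is part of the input. The reduction
in~\cite{bashir} also works with the dataset held fixed, for any loss under which
one of its two models overfits that dataset and the other does not. The diagonal
argument reaches this generality too, at the cost of one extra step.

\begin{restatable}[Undecidability for a Fixed Dataset]{theorem}{fixedDataset}
\label{thm:fixed}
Fix any loss, distribution, and dataset $D$. Suppose that $g_0$ and $g_1$ are
finitely described classifiers, possibly randomized, such that $g_1$ overfits $D$
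and $g_0$ does not. Then $\{\code{\A}\mid(\code{\A},D)\in\LO\}$ is undecidable,
and hence so is $\LO$.
\end{restatable}

The extra step is to write the code into the learner, since the dataset can no
longer carry it. The proof is in the Appendix.

\section{\uppercase{Conclusion}}

The undecidability of overfitting follows from two facts: a learner can choose
between a classifier that overfits and one that does not, and the sample size can
tell it which question the detector has been asked. Memorization, random guessing,
and unending training are all dispensable. The datasets that defeat a detector in
our proof are highly atypical, so the argument leaves open the question, raised
in~\cite{bashir}, of how accurate an imperfect detector can be.

\section*{\uppercase{Appendix}: Supplementary Proofs}

\fixedDataset*

\begin{proof}
For a Turing machine $P$, let $\A_P$ be the program that discards its dataset,
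runs $P$ on $\code{P}$, and selects $g_0$ if $P$ accepts and $g_1$ if $P$ rejects.
The encoding $\code{\A_P}$ is computable from $\code{P}$, by inserting the text of
$P$ into a fixed template.

Suppose that $M$ decides the stated set. Let $Q$ be the machine that, on input
$\code{P}$, returns the answer of $M$ on $\code{\A_P}$, and that rejects malformed
inputs. Then $Q$ always halts, so $\A_Q$ always halts and belongs to $S$. But
\begin{align*}
  M \text{ accepts } \code{\A_Q}
  &\iff Q \text{ accepts } \code{Q}\\
  &\iff \A_Q(D)=g_0\\
  &\iff \A_Q \text{ does not overfit } D,
\end{align*}
a contradiction. Finally, a decider for $\LO$ with its second argument fixed to $D$
would decide the stated set, so $\LO$ is undecidable too. \qed
\end{proof}

\end{document}
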